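\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\ICM}{\texttt{ICM}}
\newcommand{\LTM}{\texttt{LTM}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\GAG}{\mathrm{GAG}}
\newcommand{\LT}{\mathrm{LT}}

\title{Tight Bounds on the Greedy Adaptivity Gap\\ for Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{adaptive influence maximization}, in which $k$ seeds are placed one at a time in an $n$-vertex network and feedback arrives after each. The \emph{greedy adaptivity gap} of Chen, Peng, Schoenebeck and Tao divides the expected spread of adaptive greedy by that of non-adaptive greedy. For triggering models they proved that its infimum is $1-1/e$, and that with full-adoption feedback it can be as large as $2^{\Omega(\log\log n/\log\log\log n)}$.
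Our main result is that its largest value is $\Theta(\sqrt{n/\log n})$.
More specifically, the worst-case gap is $(\Theta(\log n)/k)^{k-1}$ for $2\le k\le\ln n$, and $\Theta(\sqrt{n/k})$ once $k$ exceeds a constant multiple of $\log n$.
Thus two seeds already give an unbounded gap, while a polynomial gap needs $\Omega(\log n)$ seeds.
The same bounds hold for the gap between the optimal adaptive and non-adaptive solutions, also within the linear threshold model.
Finally, we determine the infimum of the greedy adaptivity gap exactly for every budget.
\end{abstract}

\section{Introduction}
In the \emph{influence maximization problem}, we are given a network, a random diffusion process on it, and a budget $k$, and we look for $k$ seeds that infect as many vertices as possible in expectation~\cite{KKT}. For the \emph{triggering model}, which contains the independent cascade model (\ICM) and the linear threshold model (\LTM), the objective is submodular and the standard algorithm is greedy.

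In the adaptive problem~\cite{GK}, the seed-picker learns something about each seed's cascade before choosing the next seed. \emph{Full-adoption feedback} shows the whole cascade, and \emph{myopic feedback} shows its first step. The \emph{adaptivity gap} compares the optimal adaptive and non-adaptive solutions. Chen, Peng, Schoenebeck and Tao~\cite{CPST} introduced the \emph{greedy adaptivity gap}, which compares the two greedy algorithms instead.

They showed that this ratio has infimum $1-1/e$, and that both gaps are unbounded for triggering models with full-adoption feedback. Their lower bound, $2^{\Omega(\log\log n/\log\log\log n)}$, grows more slowly than every power of $\log n$, and it uses a growing budget. In this paper, we find the true order of growth and show how it depends on the budget.

\subsection{Our Results}
We begin with the lower end of the range. For each $k\ge2$, the infimum of the greedy adaptivity gap is $1-\frac{k-1}{k}(1-\frac1{k-1})^{k-1}$ (Section~\ref{sect:inf}). This is a short refinement of the arguments in~\cite{CPST}.

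Our main results concern the upper end (Section~\ref{sect:sup}). With full-adoption feedback, the largest greedy adaptivity gap on $n$ vertices is $\Theta(\sqrt{n/\log n})$. So is the largest adaptivity gap, both for triggering models and for \LTM. This order arises where two regimes meet.

For small budgets, each further seed multiplies the worst-case gap by roughly a logarithmic factor. For every fixed $k$, both gaps are $\Theta(\log^{k-1}n)$, and \LTM{} attains this. In particular, neither gap is bounded by any function of $k$. The upper bound follows the posterior law of the reverse reachable sets as a martingale, and shows that a very valuable seed is unlikely to appear unless the earlier seeds were already valuable.

For large budgets, the gaps are $\Theta(\sqrt{n/k})$. The upper bound holds even against a seed-picker who sees all live edges in advance.

The lower bounds in both regimes use one gadget, with $w$ inputs, $w$ outputs and $O(w^2)$ vertices at constant accuracy. In advance, each of its vertices reaches at most one output in expectation. When a full cascade dies inside it, however, the feedback usually identifies one vertex that is likely to reach all the outputs.

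\subsection{Related Work}
Kempe, Kleinberg and Tardos~\cite{KKT} introduced the triggering model, and Golovin and Krause~\cite{GK} the two feedback models. The work closest to ours is~\cite{CPST}. Its examples exploit the fact that, in \LTM, a blocked edge makes the other edges into the same vertex more likely to be live. We use this effect too, as well as their device of mixing the two kinds of vertices in one graph. For \LTM{} itself they proved unbounded gaps when seeds must come from a prescribed set, and left the unrestricted case open. On one-directional bipartite graphs, Fujii and Sakaue~\cite{FS} bounded the \LTM{} adaptivity gap by $2k/(k+1)$.

The gaps for \ICM{} are much smaller. With myopic feedback they are bounded by a constant~\cite{PC}. With full-adoption feedback, Chen and Peng~\cite{CP} gave constant bounds for arborescences, D'Angelo, Poddar and Vinci~\cite{DPV} proved the bounds $k$ and $\lceil n^{1/3}\rceil$, and de Azevedo and Hennebelle~\cite{AH} recently proved $O(\log n/\log\log n)$. The last paper asks about other diffusion models, including \LTM.

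Several of our tools are classical. Reverse reachable sets come from Borgs et al.~\cite{BBCL}. Our mixer is the Wright--Fisher model, whose coalescence time is well known~\cite{Kingman}. The potential argument in Section~\ref{sect:upsmall} is modeled on weak-type inequalities for martingale transforms~\cite{Burkholder}. Section~\ref{sect:uplarge} counts pairs in the spirit of tree-graph inequalities~\cite{AN}, and it uses a whole cascade as a seed set, as in~\cite{CP,DPV}. Table~\ref{tab} summarizes our bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l||l|l|}
\hline
budget & AG and GAG, triggering model & attained in \LTM{} by\\
\hline\hline
fixed $k\ge2$ & $\Theta(\log^{k-1}n)$ & AG and GAG\\
$2\le k\le\ln n$ & $(\Theta(\log n)/k)^{k-1}$ & AG and GAG\\
$C\ln n\le k\le n$ & $\Theta(\sqrt{n/k})$ & AG\\
worst $k$ & $\Theta(\sqrt{n/\log n})$ & AG\\
\hline
\end{tabular}
\caption{The worst-case adaptivity gap (AG) and greedy adaptivity gap (GAG) with full-adoption feedback. For the last row,~\cite{CPST} gave $2^{\Omega(\log\log n/\log\log\log n)}$ in the triggering model.}
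\label{tab}
\end{table}

\section{Preliminaries}
Throughout, $G=(V,E)$ is a directed graph with $n$ vertices, and $k\le n$.

\subsection{Triggering Model}
\begin{definition}[\cite{KKT}]
In a \emph{triggering model}, each vertex $v$ independently draws a random subset $T_v$ of its in-neighbors. An edge $(u,v)$ is \emph{live} if $u\in T_v$, and \emph{blocked} otherwise. A seed set $S$ infects the set $I(S)$ of vertices reachable from it by live paths, and $\sigma(S)=\E|I(S)|$.
\end{definition}

In an edge-weighted graph, the weight of an edge is the probability that it is live. At an \emph{IC vertex} the incoming edges are independent. At an \emph{LT vertex} at most one incoming edge is live, and its tail is the \emph{parent} of the vertex. All vertices are IC in \ICM, and all are LT in \LTM. \emph{Ancestors} and \emph{descendants} always refer to live paths. A \emph{leaf} of $v$ is a vertex whose only edge comes from $v$ and has weight $1$.

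The \emph{reverse reachable set} $R_t$ consists of the vertices with a live path to $t$, including $t$. The event $R_t=R$ depends only on $(T_v)_{v\in R}$.

\subsection{Adaptive Influence Maximization}
A \emph{policy} $\pi$ chooses each seed as a function of the feedback so far. Full-adoption feedback reveals the status of every edge leaving an infected vertex, and myopic feedback that of every edge leaving a seed. Upper bounds for deterministic policies extend to randomized ones by averaging.

We use the following fact repeatedly. Suppose that edges are revealed one at a time, each chosen on the basis of earlier outcomes. Each outcome constrains a single triggering set. Hence, given the history, the triggering sets are still independent, and each is conditioned only on its own revealed edges. In particular, once all edges leaving the infected set $I$ are revealed, an uninfected vertex $v$ has $T_v$ conditioned on $T_v\cap I=\emptyset$.

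Let $\Delta(A)$ be the conditional expected number of additional infections caused by seeding $A$. Let $X_j=\Delta(\{s_j\})$ at the moment when $\pi$ picks its $j$-th seed $s_j$. The expected spread of $\pi$ with full-adoption feedback is
\begin{equation}\label{eq:sum}
\sigma^\f(\pi,k)=\sum_{j=1}^k\E X_j.
\end{equation}
We write $\Delta(v)$ and $\sigma(v)$ for singletons.

\subsection{The Two Gaps}
The non-adaptive greedy algorithm adds, $k$ times, a new vertex with the largest marginal gain in $\sigma$. Its output is $S^g(k)$. The \emph{greedy policy} $\pi^g$ always seeds a vertex maximizing $\Delta$. Both break ties by the same fixed order, a convention that matters only in Section~\ref{sect:inf}.

\begin{definition}
The \emph{greedy adaptivity gap} of an instance is $\sigma^\f(\pi^g,k)/\sigma(S^g(k))$, and its \emph{adaptivity gap} is $\max_\pi\sigma^\f(\pi,k)/\max_{|S|\le k}\sigma(S)$. Their suprema over triggering models on $n$ vertices are $\GAG(n,k)$ and $\AG(n,k)$. A subscript $\LT$ restricts the supremum to \LTM. The myopic gaps of an instance are defined in the same way.
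\end{definition}

\section{Infimum of the Gap for Each Budget}\label{sect:inf}
In this section, we sharpen the constant $1-1/e$ of~\cite{CPST} to an exact value for each $k$.

\begin{theorem}\label{thm:inf}
Fix $k\ge2$ and either feedback model. The infimum of the greedy adaptivity gap over \ICM, over \LTM, or over all triggering models equals
\[
\rho_k=1-\frac{k-1}{k}\Big(1-\frac1{k-1}\Big)^{k-1}.
\]
\end{theorem}

Thus $\rho_2=1$, $\rho_3=5/6$, and $\rho_k$ decreases to $1-1/e$. The theorem is the combination of the next two lemmas. Write $K=k-1$.

\subsection{Tight Examples}
\begin{lemma}
In both \ICM{} and \LTM, the gap can be arbitrarily close to $\rho_k$.
\end{lemma}
\begin{proof}
For $k=2$, take an edgeless graph. For $K\ge2$ we retune the examples of~\cite{CPST}. A vertex of \emph{value} $x$ has $\lfloor xW\rfloor$ leaves; we measure spread in units of $W$ and let $W\to\infty$. Fix a small $\eta>0$, and put $r_1=1$, $c_j=(1+\eta/2)r_j$ and $r_{j+1}=r_j-c_j/K$.

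Take a vertex $s$ of value $1+\eta$, vertices $u_1,\dots,u_K$ of value $r_{K+1}$, vertices $v_1,\dots,v_K$, and an edge $(s,v_1)$ of weight $\eta$. For \LTM, give $v_j$ value $c_j$, and add all edges $(u_i,v_j)$, with weight $(1-\eta)/K$ if $j=1$ and $1/K$ otherwise. For \ICM, add instead for each $(i,j)$ a vertex of value $c_j/K$, with edges of weight $1$ from $u_i$ and $v_j$.

Both algorithms start with $s$. For non-adaptive greedy, after $s$ and some of the $u_i$, each remaining $u_i$ has gain $1-\eta c_1/K$. The gain of $v_1$ is at most $(1-\eta)c_1$, which is smaller because $c_1(1-\eta/2)<1$. Every other gain is at most $1-1/K+O(\eta)$. So the algorithm takes all the $u_i$ and obtains $k+O(\eta)$.

With probability $1-\eta$, the greedy policy sees that $(s,v_1)$ is blocked, in either feedback model. After it has also seeded $v_1,\dots,v_{j-1}$, each $u_i$ has gain $r_j$, and $v_j$ has the largest gain $c_j$. So it takes all the $v_j$. Its expected spread is $1+\sum_{j=1}^K(1-1/K)^{j-1}+O(\eta)=k\rho_k+O(\eta)$.
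\end{proof}

\subsection{Lower Bound}
\begin{lemma}
In every triggering model, the gap is at least $\rho_k$.
\end{lemma}
\begin{proof}
Let $S=S^g(k)$, and let $A_j$ be the expected spread of $\pi^g$ with $j$ seeds. The two algorithms have the same first seed $s$, and $A_1=\sigma(s)\ge\sigma(S)/k$. At any later step, the conditional gains of the $K$ vertices of $S\setminus\{s\}$ sum to at least $\Delta(S)$. Hence $A_{j+1}-A_j\ge(\sigma(S)-A_j)/K$ for $j\ge1$, and $\sigma(S)-A_k\le(1-1/K)^K(1-1/k)\sigma(S)$.
\end{proof}

\section{Supremum of the Gap}\label{sect:sup}
From now on the feedback is full-adoption. In this section, we prove our main results.

\begin{theorem}\label{thm:main}
Each of $\max_k\GAG(n,k)$, $\max_k\AG(n,k)$ and $\max_k\AG_\LT(n,k)$ is $\Theta\big(\sqrt{n/\log n}\big)$.
\end{theorem}

\begin{theorem}\label{thm:budget}
There are absolute constants $c,C>0$ such that the following hold for all large $n$.
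\begin{enumerate}
\item[(a)] If $2\le k\le\ln n$, then $\GAG$, $\AG$, $\GAG_\LT$ and $\AG_\LT$ at $(n,k)$ lie between $(c\ln n/k)^{k-1}$ and $(C\ln n/k)^{k-1}$.
\item[(b)] If $C\ln n\le k\le n$, then $\GAG$, $\AG$ and $\AG_\LT$ at $(n,k)$ lie between $c\sqrt{n/k}$ and $3\sqrt{n/k}$.
\end{enumerate}
\end{theorem}

Sections~\ref{sect:gadget} and~\ref{sect:chain} build the gadget and describe how $\pi^g$ acts on it. Sections~\ref{sect:lowsmall} and~\ref{sect:lowlarge} give the examples, which are padded to $n$ vertices with isolated vertices. Sections~\ref{sect:upsmall} and~\ref{sect:uplarge} prove the upper bounds and do not depend on the examples. Section~\ref{sect:proofs} assembles the theorems.

\subsection{A Repairable Gadget}\label{sect:gadget}
Consider a long path with edges of weight $e^{-\delta}$ and many leaves at its end. Whenever the cascade stops, an adaptive seed-picker can restart it with one seed. This gives no gap, since one can simply seed the end of the path. We therefore replace each edge by a wide network that can still be restarted with one seed, but in which the right seed cannot be guessed in advance.

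Our networks are \emph{layered}: edges go from each layer to the next. The first layer holds the \emph{inputs}, the last holds the \emph{outputs}, and the \emph{depth} is the number of layers. All non-input vertices are LT. To put two networks \emph{in series}, identify the outputs of the first with the inputs of the second.

A \emph{mixer} of width $w$ and error $\xi\in(0,1)$ has $\lceil3w\ln(e/\xi)\rceil+1$ layers of $w$ vertices. Consecutive layers are completely joined by edges of weight $1/w$. Given the infected set, each uninfected non-input vertex has a parent that is uniform among the uninfected vertices of the previous layer.

\begin{lemma}\label{lem:mixer}
Condition on the (possibly empty) infected set of a mixer, and suppose that it contains no output. Let $J$ be the number of inputs that are ancestors of outputs. Then $\E J\le1+\xi$, and so $\Pr(J=1)\ge1-\xi$. Given $J=1$, the common ancestor is uniform among the uninfected inputs.
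\end{lemma}
\begin{proof}
Any $j\le w$ uninfected vertices of a layer pick their parents independently and uniformly from at most $w$ candidates. The expected number of distinct parents is at most
\[
w\big(1-(1-1/w)^j\big)\le j-\binom j2\frac1w+\binom j3\frac1{w^2}\le j-\frac{j(j-1)}{3w}.
\]
Let $1+y_t$ be the expected number of ancestors of the outputs $t$ layers back. By Jensen's inequality, $y_{t+1}\le y_t-y_t(y_t+1)/(3w)$. This gives $1/y_{t+1}\ge1/y_t+1/(3w)$ while the terms are positive, so $y_{3w}\le1$. It also gives $y_{t+1}\le e^{-1/(3w)}y_t$. Thus $y_t\le e^{1-t/(3w)}$ for $t\ge3w$. The last claim holds by symmetry.
\end{proof}

\begin{definition}
Let $w=4^\ell$, $0<\delta\le1/100$ and $\delta_j=2^{j-\ell}\delta$. The network $C_0$ is a single edge of weight $e^{-\delta_0}$. For $j\ge1$, a \emph{strand} is two copies of $C_{j-1}$ in series, and $C_j$ is four strands side by side, followed in series by a mixer of width $4^j$ and error $\delta_j^2$.

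A \emph{stage} of width $w$ and \emph{loss} $\delta$ is its \emph{core} $C_\ell$, followed in series by its \emph{buffer}, a mixer of width $w$ and error $\xi\le\delta^2$. Unless stated otherwise, $\xi=\delta^2$.
\end{definition}

The core has depth $O(\sum_j2^{\ell-j}4^j\log(1/\delta_j))=O(w\log(1/\delta))$, so a stage has depth $O(w\log(1/\xi))$. The weight matrix between consecutive layers is either doubly stochastic or $e^{-\delta_0}$ times the identity, and the second case occurs $2^\ell$ times. Hence, before any feedback, a vertex has at most one expected descendant in each later layer, and an input has exactly $e^{-\delta}$ among the outputs.

Infect all inputs of a layered network and let the cascade run. Let $U$ be the fraction of outputs left uninfected. For an uninfected vertex $v$, let $q(v)$ be the conditional expected fraction of outputs that descend from $v$. Let $Q=\max_vq(v)$, with $Q=0$ if all vertices are infected. Then $Q\le U$. The next lemma says that, in a core, one vertex recovers almost everything that was lost.

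\begin{lemma}\label{lem:core}
For the core, $\E U=1-e^{-\delta}$, $\Pr(0<U<1)\le\delta^2$ and $\E[U-Q]\le13\delta^2$.
\end{lemma}
\begin{proof}
Write $U_j,Q_j$ for these variables in $C_j$. An output of $C_j$ has an ancestor among the inputs with probability $e^{-\delta_j}$, so $\E U_j=1-e^{-\delta_j}$. If all outputs of the last mixer share an ancestor, then $U_j\in\{0,1\}$. So $\Pr(0<U_j<1)\le\delta_j^2$ by Lemma~\ref{lem:mixer}. It follows that $\Pr(U_j=1)\le\delta_j$ and $\Pr(U_j>0)\le2\delta_j$.

We show by induction that $\varepsilon_j:=\E[U_j-Q_j]\le13\delta_j^2$. Clearly $\varepsilon_0=0$. Let $U',Q'$ be the variables of a strand of $C_j$, and $U_{j-1},Q_{j-1}$ those of its first copy.
\begin{itemize}
\item If $U_{j-1}=0$, all inputs of the second copy are infected, and $U'-Q'$ has conditional mean $\varepsilon_{j-1}$.
\item If $U_{j-1}=1$, no edge of the second copy is revealed. Then $Q'\ge e^{-\delta_{j-1}}Q_{j-1}$, so $U'-Q'\le U_{j-1}-Q_{j-1}+\delta_{j-1}$.
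\item The remaining case has probability at most $\delta_{j-1}^2$.
\end{itemize}
Therefore $\E[U'-Q']\le2\varepsilon_{j-1}+2\delta_{j-1}^2$. Also, $\Pr(U'>0)\le4\delta_{j-1}$.

The four strands give independent pairs $(U'_i,Q'_i)$. Given the infected set, an uninfected output of $C_j$ descends from a uniformly random uninfected output of the strands. So $Q_j\ge U_j\max_iQ'_i/\sum_iU'_i$ whenever $U_j>0$. Given the infected sets of the strands, $U_j$ has mean $\frac14\sum_iU'_i$, and hence $\E Q_j\ge\frac14\E\max_iQ'_i$. Now use $\max_iQ'_i\ge\sum_iQ'_i-\sum_{i<i'}\min(Q'_i,Q'_{i'})$ to get
\[
\varepsilon_j\le\E[U'-Q']+\tfrac64\Pr(U'>0)^2\le2\varepsilon_{j-1}+26\delta_{j-1}^2\le52\delta_{j-1}^2=13\delta_j^2.\qedhere
\]
\end{proof}

\subsection{The Greedy Policy on a Chain of Stages}\label{sect:chain}
\begin{definition}
A \emph{chain} is a head followed by a sequence of stages. The head is either a mixer in series with the first stage, or a \emph{source} with edges of weight $1$ to all inputs of the first stage. Consecutive stages are in series or are joined by a \emph{widening}, in which each output is the sole in-neighbor, with weight $1$, of four inputs of the next stage. The outputs of the last stage are the \emph{terminals}, and each has $\omega$ leaves, which are not counted as part of the chain. In a larger graph, edges may enter a chain only at its first layer and leave it only from its terminals.
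\end{definition}

The greedy policy never seeds a leaf of an uninfected terminal, because the terminal is strictly better.

A stage \emph{starts} if all its inputs become infected while none of its edges has been revealed and no later layer contains a seed. Let $U,Q$ refer to its core. The stage then \emph{passes} if the cascade infects all its outputs, \emph{stalls} if $U=1$ and $Q\ge1/2$, and \emph{fails} otherwise. A vertex of a chain is \emph{untouched} if its layer and all later layers are uninfected. Our examples for $\pi^g$ satisfy two conditions throughout the run.
\begin{enumerate}
\item[(C1)] If a stage of loss $\delta$ with output set $O$ is stalled, then $\Lambda:=\Delta(O)\ge16\omega$, and the chain has at most $\delta\Lambda$ uninfected vertices up to the layer $O$.
\item[(C2)] Every untouched vertex $v$ other than a source has $\Delta(v)\le3\omega$.
\end{enumerate}

\begin{lemma}\label{lem:repair}
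Suppose that a stage is stalled.
\begin{enumerate}
\item[(i)] A vertex attaining $Q$ reaches all of $O$ with conditional probability at least $Q-2\delta$.
\item[(ii)] Under (C1) and (C2), some vertex has $\Delta\ge\Lambda/4$. If $\pi^g$ now picks a vertex of this chain, then that vertex lies in the stalled core and reaches all of $O$ with conditional probability at least $Q-2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
No edge of the buffer has been revealed. By Lemma~\ref{lem:mixer}, an uninfected core vertex $v$ reaches all of $O$ with probability at least $q(v)-\xi$, and reaches some vertex of $O$ with probability at most $q(v)+\xi$. This proves (i).

The inputs of the stage are infected, so a path of uninfected vertices cannot enter the stage from outside. Hence the number of uninfected vertices reachable from $O$, whose mean is $\Lambda$, is independent of the edges of the stage. With (C1), this gives
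\[
(q(v)-\xi)\Lambda\le\Delta(v)\le(q(v)+\xi+\delta)\Lambda.
\]
So some vertex has $\Delta\ge(Q-\xi)\Lambda\ge\Lambda/4$. Vertices of the chain before the stage have $\Delta\le\delta\Lambda$. Those after the core are untouched and have $\Delta\le3\omega<\Lambda/4$. A greedy choice $v$ in the chain therefore lies in the core and has $q(v)\ge Q-2\xi-\delta$. Since $3\xi\le\delta$, (ii) follows.
\end{proof}

When a stalled stage receives a seed as in Lemma~\ref{lem:repair}, we call it \emph{repaired} if all its outputs become infected and an auxiliary coin shows heads. Otherwise it \emph{fails}. The coin exists only in the analysis, and its bias is chosen to make the conditional probability of a repair \emph{exactly} $Q-2\delta$. After a pass or a repair, the next stage starts. A chain \emph{finishes} when its last stage passes or is repaired, and we stop following it if a stage fails.

Because of the coin, the law of the outcome of a stage depends only on its parameters, whatever happens elsewhere and however long it waits for its seed. We may therefore regard the outcomes of all stages as independent and sampled in advance.

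\begin{lemma}\label{lem:outcome}
For a stage of loss $\delta$,
\[
\Pr(\text{pass})\ge(1-\xi)e^{-\delta},\quad\Pr(\text{stall})\le\delta,\quad\Pr(\text{repair})\ge\delta/2,\quad\Pr(\text{fail})\le29\delta^2.
\]
\end{lemma}
\begin{proof}
The first two bounds follow from Lemmas~\ref{lem:mixer} and~\ref{lem:core}. Since $Q\mathbf 1[Q\ge\frac12]\ge1-2(1-Q)$,
\[
\Pr(\text{repair})\ge(1-2\delta)\Pr(U=1)-2\E[U-Q]\ge\Pr(U=1)-28\delta^2.
\]
As $\Pr(U=1)\ge1-e^{-\delta}-\delta^2$, this is at least $\delta-30\delta^2\ge\delta/2$. A stage with $U=0$ passes, so $\Pr(\text{fail})\le\Pr(0<U<1)+28\delta^2\le29\delta^2$.
\end{proof}

\subsection{Tight Examples for Small Budgets}\label{sect:lowsmall}
\begin{proposition}\label{prop:lowsmall}
For large $n$ and $2\le k\le\ln n$, there is an \LTM{} instance on $n$ vertices with $\sigma^\f(\pi^g,k)\ge(c\ln n/k)^{k-1}\max_{|S|\le k}\sigma(S)$, where $c>0$ is an absolute constant.
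\end{proposition}
\begin{proof}
Let $w$ be the largest power of $4$ with $w^4\le n$. Take one chain with a source $s$ and $B=\lfloor100\ln(w/16)\rfloor\ge\ln n$ stages of width $w$, with $\delta=1/100$ and $\xi=1/w$. It has $Z=O(w^2\log^2w)$ vertices. Set $\omega=100Z$. The total size is $O(w^3\log^2w)\le n$.

We have $16\le we^{-B\delta}\le16.2$ and $Z=\delta\omega$, so (C1) holds. An untouched vertex other than $s$ has $\Delta\le Z+\omega$, so (C2) holds. Moreover, $16\omega\le\sigma(s)\le17\omega$. Thus $\pi^g$ starts with $s$, and $\sigma(S)\le17k\omega$ whenever $|S|\le k$.

While a stage is stalled, $\pi^g$ picks a vertex of the chain, since all other vertices have gain at most $1$. So the chain finishes within the budget if $k-1$ stages are repaired and the others pass. By Lemma~\ref{lem:outcome} and $(1-\xi)^B\ge1/2$,
\[
\sigma^\f(\pi^g,k)\ge w\omega\binom B{k-1}\Big(\frac\delta2\Big)^{k-1}(1-\xi)^Be^{-B\delta}\ge8\omega\Big(\frac{\ln n}{200k}\Big)^{k-1}.
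\]
Divide by $17k\omega$ and use $k\le2^{k-1}$.
\end{proof}

\subsection{Tight Examples for Large Budgets}\label{sect:lowlarge}
Let $k\ge100\ln n$. For $m=4^h$, we construct instances with $O(km^2)$ vertices and gap $\Omega(m)$. Taking the largest $h$ for which the instance fits in $n$ vertices gives $m=\Theta(\sqrt{n/k})$ and $k\ge100h$. We may assume that $m$ exceeds any given constant, since for bounded $n/k$ an edgeless graph suffices.

We first grow a cascade to width $m$ using $O(\log m)$ seeds. Narrow stages are cheap, so we can afford to make them more reliable. For $3\le i\le h$, let $H_i$ be a series of $b_i=2000(h-i+1)^2$ stages of width $4^i$ and loss $(\ln4)/b_i$. An input of $H_i$ has $1/4$ expected descendants among its outputs. By Lemma~\ref{lem:outcome}, the expected number of stalls in $H_i$ is at most $\ln4$, and the probability that some stage of $H_3,\dots,H_h$ fails is at most
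\begin{equation}\label{eq:fail}
29(\ln4)^2\sum_i1/b_i\le0.05.
\end{equation}
The depth $d_i$ of $H_i$ is $O(4^ib_i\log b_i)$, so
\begin{equation}\label{eq:depth}
\sum_ib_id_i=O(m).
\end{equation}

\begin{proposition}\label{prop:lowLT}
For $100\ln n\le k\le n$, we have $\AG_\LT(n,k)=\Omega(\sqrt{n/k})$.
\end{proposition}
\begin{proof}
Let $N=\lfloor k/48\rfloor$. Take a forest with $N_i=\lceil N4^{i-h}\rceil$ nodes at level $i$, for $3\le i\le h$, whose roots are the nodes at level $3$ and in which every node has at most four children. Replace each node at level $i$ by two copies of $H_i$ in series, and join it to each child by a widening. Give each root a source, and give each output at level $h$ exactly $m$ leaves. By~\eqref{eq:depth}, there are $O(km^2)$ vertices.

A node transmits a $1/16$ fraction of the expected descendants, and its widenings multiply them by at most $16$. So every vertex has $O(1)$ expected descendants in each layer before the leaves. Hence $\sigma(v)=O(m)$ for all $v$, and $k$ non-adaptive seeds obtain $O(km)$.

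Consider the policy that seeds all sources and answers each stall with a vertex attaining $Q$, ignoring everything below a failed stage. Without a budget, it uses at most $(1+2\ln4)\sum_iN_i\le4(4N/3+h)\le k/4$ seeds in expectation. So it needs more than $k$ seeds with probability at most $1/4$. By~\eqref{eq:fail}, a failure occurs on the path to a given node at level $h$ with probability at most $0.1$. The policy stopped after $k$ seeds therefore obtains at least $Nm^2/2$.
\end{proof}

The greedy policy need not visit the forest in a useful order. For $\pi^g$ we keep the cascade alive at full width, so that a valuable repair is always available. We use IC vertices to let each finished chain start new ones.

\begin{proposition}\label{prop:lowgreedy}
For $100\ln n\le k\le n$, there is a triggering model on $n$ vertices with $\sigma^\f(\pi^g,k)=\Omega(\sqrt{n/k})\cdot\max_{|S|\le k}\sigma(S)$.
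\end{proposition}
\begin{proof}
\emph{The instance.} Put $D=800$, $N=100Dk$, $\beta=D/(Nm)$, $\delta_*=9/50000$ and $p=e^{-9}$, so that $Dp<1/4$. There are $N+1$ chains.
\begin{itemize}
\item The \emph{ladder} is a source $s$ followed by $H_3,\dots,H_h$, joined by widenings.
\item Each of the $N$ \emph{units} is an \emph{entrance} mixer of width $m$ and error $1/2$, followed by $50000$ stages of width $m$ and loss $\delta_*$. Its depth is $d=O(m)$.
\end{itemize}
The inputs of the entrances are IC vertices. Every terminal has an edge of weight $\beta$ to each of these $Nm$ inputs. Let
\[
\omega=\Big\lceil\max\Big\{4\sum_ib_id_i,\ \frac d{\delta_*p}\Big\}\Big\rceil.
\]
Then $4Dd\le\omega=O(m)$, each chain has at most $m\omega$ vertices, and the graph has $O(km^2)$ vertices. Each chain has a failing stage with probability at most $0.05$, by~\eqref{eq:fail} for the ladder and because $50000\cdot29\delta_*^2<0.05$ for a unit.

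\emph{Marginal gains.} Fix any feedback. Give each walk through uninfected vertices the product of the conditional probabilities of its edges as its weight. The edges of a path have distinct heads and so are independent. Hence $\Delta(v)$ is at most the total weight of walks from $v$.

The conditional weights into an LT vertex sum to at most $1$. An edge between uninfected vertices keeps its original weight if its head is IC or has no other in-neighbor. Therefore, inside a unit, the walks from the inputs to a given vertex weigh at most $1$ in total, and at most $p$ if that vertex is a terminal. Let $Y$ be the largest total weight of walks from a terminal, with lengths truncated at an arbitrary bound. Splitting each walk at the next terminal gives
\[
Y\le1+\omega+\beta Nmd+\beta NmpY=1+\omega+Dd+DpY.
\]
So $Y\le2\omega$, whatever the truncation.

From an untouched vertex $v\ne s$, the walks inside its chain weigh at most $4$ per layer, at most $\omega$ in all, and at most $1$ at the terminals. This proves (C2). From an arbitrary vertex, the walks inside its chain weigh at most $1$ per endpoint, so
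\begin{equation}\label{eq:cap}
\Delta(v)\le3m\omega\quad\text{for all }v.
\end{equation}

A stalled stage of $H_i$ has $\Lambda\ge4^{i-1}\omega\ge16\omega$. Since $b_{i'}\ge b_i$ for $i'\le i$, the number of uninfected vertices up to its outputs is at most $4^i\sum_{i'\le i}d_{i'}\le4^{i-1}\omega/b_i\le\Lambda/b_i$. A stalled stage of a unit has $\Lambda\ge pm\omega\ge16\omega$, and the unit has $md\le\delta_*\Lambda$ vertices. This proves (C1).

Initially, $16\omega\le\sigma(s)\le1+64\cdot3\omega$, while all other vertices have influence at most $3\omega$. So $\pi^g$ starts with $s$, and
\begin{equation}\label{eq:nonad}
\sigma(S)\le200k\omega\quad\text{whenever }|S|\le k.
\end{equation}
While the ladder is stalled, the units are untouched, so by Lemma~\ref{lem:repair} each greedy seed goes to the stalled core.

\emph{Dormant units.} Reveal each cascade in the following order. First propagate it, layer by layer, along all edges into LT vertices. Then choose a chain with infected terminals whose edges to the entrances are unrevealed, and \emph{fire} those terminals by revealing these edges. Propagate again, and repeat. A unit is \emph{dormant} if the outputs of its entrance are untouched.

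Suppose that $z$ terminals fire. Each uninfected input is infected independently with probability $1-(1-\beta)^z$. By Lemma~\ref{lem:mixer}, a dormant unit stops being dormant with probability at most $\frac32\beta z$. If $z=m$, then \emph{all} outputs of its entrance become infected with probability at least $\frac12(1-e^{-D/N})\ge D/(4N)$, independently of the other units. We then say that the unit is \emph{hit}; its first stage starts.

Each infected terminal has $\omega$ infected leaves. By~\eqref{eq:sum} and~\eqref{eq:cap}, at most $3km$ terminals fire in expectation over the whole run. Apart from firings, each seed ends the dormancy of at most one unit. The expected number of non-dormant units at the end is thus at most $k+\frac32\beta N\cdot3km\le5Dk$. With probability at least $0.9$, at least $N/2$ units stay dormant throughout.

\emph{A branching process.} We \emph{track} certain chains, beginning with the ladder. When a tracked chain finishes, its $m$ terminals fire together. If at least $N/2$ units are dormant, the number of hits dominates a binomial variable of mean $D/8=100$. By Chebyshev's inequality it is at least two with probability more than $0.95$. Using another auxiliary coin, we track the first two hit units with conditional probability exactly $0.95$, and otherwise track none.

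The first stage of a tracked unit has all its inputs infected, so its stages are affected only by seeds in that unit. Lemma~\ref{lem:repair} applies to each such seed until the unit finishes or fails. The tracked chains therefore form an initial part of a branching process in which each individual independently has two children with probability at least $0.95^2>0.9$, and otherwise none. We complete this process with independent randomness once the seeds run out or fewer than $N/2$ units are dormant. It dies out with probability at most $1/9$, the smaller root of $x=0.1+0.9x^2$.

Let $\mathcal E$ be the event that the process survives, that at least $N/2$ units stay dormant, and that the ladder has at most $k/4$ stalls. The last condition is violated with probability at most $4h\ln4/k<0.1$, so $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$, the ladder finishes within $k/2$ seeds. Before every later seed, some tracked unit is stalled: otherwise all tracked chains would have finished or failed, and the process would be finite. By Lemma~\ref{lem:repair}(ii), each of these seeds has $X_j\ge pm\omega/4$. Since $X_j\ge0$ always,~\eqref{eq:sum} gives $\sigma^\f(\pi^g,k)\ge pkm\omega/16$. Comparing with~\eqref{eq:nonad} gives a ratio of $\Omega(m)$.
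\end{proof}

\subsection{Upper Bound for Small Budgets}\label{sect:upsmall}
\begin{proposition}\label{prop:upsmall}
For every triggering model on $n\ge2$ vertices and every policy $\pi$, with $a=\max_v\sigma(v)$,
\[
\sigma^\f(\pi,k)\le7a\sum_{i=0}^{k-1}\binom k{i+1}\frac{(28\ln n)^i}{i!}.
\]
\end{proposition}

The idea is to sample reverse reachable sets from the current posterior. A valuable seed lies in many of the samples, whereas initially no vertex does. The largest multiplicity changes by at most one when a sample is added, no matter how many vertices there are. This lets us charge its growth to the fluctuations of the expected spread, and yields the following tail bound.

\begin{lemma}\label{lem:tail}
For every $y>0$, every integer $r\ge1$ and every $0\le j<k$,
\[
\Pr(X_{j+1}\ge y)\le n\Big(\frac{2ea}y\Big)^r+\frac{8\sqrt r}y\sum_{i=1}^j\E\min(X_i,y).
\]
\end{lemma}
\begin{proof}
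Split the run into \emph{moves}. A move either places a seed or \emph{tests} one unrevealed edge leaving the set $A$ of vertices known to be infected. A seed is placed only when no test remains. Define a measure on vertex sets by
\[
\mu(R)=\mathbf 1[R\cap A=\emptyset]\sum_{t\in V}\Pr(R_t=R\mid\text{history}),
\]
and put $M=n-|\mu|\ge0$, where $|\mu|$ is the total mass. Initially $M=0$. Between cascades, $\Delta(u)=\sum_{R\ni u}\mu(R)$. Placing the $i$-th seed removes from $\mu$ the sets that contain it, and raises $M$ by $X_i$.

Consider a test of an edge into $v$, which is live with conditional probability $p$. Sets not containing $v$ keep their mass. In particular, $\mu$ does not change if $v\in A$. Otherwise, for a set $R\ni v$ disjoint from $A$, the event $R_t=R$ forces the edge to be blocked. So the mass of $R$ becomes zero if the edge is live, and is divided by $1-p$ if it is blocked. In all cases there are nonnegative measures $\mu',\nu$ such that
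\begin{equation}\label{eq:test}
\mu=\mu'+(1-p)\nu\quad\text{becomes}\quad
\begin{cases}\mu'&\text{with probability }p,\\ \mu'+\nu&\text{with probability }1-p.\end{cases}
\end{equation}
With $x=|\nu|$, the value $M$ becomes $M+(1-p)x$ or $M-px$, respectively.

Let $\lambda=2r/y$ and $z=y/\sqrt r$. Draw a Poisson process of sets with intensity $\lambda\mu$, and let $N_u$ count the sampled sets that contain $u$. Define
\[
\Psi(\mu)=\E\big(\max_uN_u-r\big)_+,\qquad\kappa(M)=1-\Big(1-\frac M{2z}\Big)_+^2,\qquad\Phi=\frac{\Psi(\mu)}r+8\kappa(M).
\]
We claim that a test made when $M\le z$ does not increase $\Phi$ in expectation.

Let $\psi(t)=\Psi(\mu'+t\nu)$, and assume $x>0$. Then $\psi(t)=\E g(P)$, where $P$ is Poisson with mean $\lambda tx$, and $g(i)$ is the expectation of $(\max_uN_u-r)_+$ when $i$ independent sets with law $\nu/x$ are added to the process for $\mu'$. The increments of $g$ lie in $[0,1]$. Hence $0\le\psi'\le\lambda x$ and $\psi''\le\lambda^2x^2$. By~\eqref{eq:test}, the expected increase of $\Psi$ is
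\begin{align}
p\psi(0)+(1-p)\psi(1)-\psi(1-p)&\le p(1-p)\min\{\lambda x,\lambda^2x^2/2\}\notag\\
&\le2r\,p(1-p)\min\{x/z,x^2/z^2\}.\label{eq:up}
\end{align}
The function $\kappa$ is concave, with second derivative $-1/(2z^2)$ on $[0,2z)$. Let $M\le z$. At the point $M+t$, it lies below its tangent at $M$ by exactly $t^2/(4z^2)$ if $-M\le t\le z$, and by at least $t/(4z)$ if $t>z$. So the expected decrease of $\kappa$ equals $p(1-p)x^2/(4z^2)$ if $(1-p)x\le z$, and is at least $p(1-p)x/(4z)$ otherwise. Together with~\eqref{eq:up}, this proves the claim.

Placing the $i$-th seed does not increase $\Psi$, and it increases $\kappa$ by at most $\min(1,X_i/z)\le\min(X_i,y)/z$. Stop when $M$ first exceeds $z$ or when the $j$-th cascade ends, whichever comes first. There are boundedly many moves, so at the stopping time
\[
\E\Phi\le\Psi(\mu_0)+\frac8z\sum_{i=1}^j\E\min(X_i,y),
\]
where $\mu_0$ is the initial measure. If we stopped with $M>z$, then $\Phi\ge6$. If not, and $X_{j+1}\ge y$, then some $N_u$ has mean at least $\lambda y=2r$, so $\Psi\ge r$ and $\Phi\ge1$. Hence $\Pr(X_{j+1}\ge y)\le\E\Phi$.

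Finally, under $\mu_0$ each $N_u$ is Poisson with mean at most $\lambda a$, so
\[
\Psi(\mu_0)\le\sum_u\E\binom{N_u}r\le\frac{n(\lambda a)^r}{r!}\le n\Big(\frac{2ea}y\Big)^r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upsmall}]
For $0\le t\le\ln n$, put $y(t)=2ae^{t+1}$ and $F_j(t)=\sum_{i\le j}\E\min(X_i,y(t))$. For $t>0$, apply Lemma~\ref{lem:tail} with $r=\lceil2\ln n/t\rceil\le3\ln n/t$ to get
\[
\Pr(X_{j+1}\ge y(t))\le\frac1n+\frac{8\sqrt{3\ln n/t}}{y(t)}F_j(t).
\]
Integrate with respect to $y$, using $dy=y\,dt$. The range $y\le2ea$ contributes at most $2ea$. The term $1/n$ contributes at most $1\le a$, because $X_{j+1}\le n$. With $L(t)=16\sqrt{3t\ln n}$, we obtain
\[
F_{j+1}(t)\le F_j(t)+7a+\int_0^tF_j\,dL.
\]
Since $F_0=0$, induction and Pascal's rule give $F_j(t)\le7a\sum_{i<j}\binom j{i+1}L(t)^i/i!$. At $t=\ln n$ we have $y(t)\ge n$ and $L(t)\le28\ln n$, and $F_k(t)=\sigma^\f(\pi,k)$ by~\eqref{eq:sum}.
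\end{proof}

\subsection{Upper Bound for Large Budgets}\label{sect:uplarge}
\begin{proposition}\label{prop:uplarge}
For every triggering model and every $k\le n$,
\[
\E\max_{|A|\le k}|I(A)|\le3\sqrt{n/k}\;\sigma(S^g(k)).
\]
\end{proposition}
\begin{proof}
Let $S=S^g(k)$ and $a=\sigma(S)/k$. Greedy gains are non-increasing by submodularity, so for every $u$,
\begin{equation}\label{eq:marg}
\sum_t\Pr(u\in R_t,\ R_t\cap S=\emptyset)=\sigma(S\cup\{u\})-\sigma(S)\le a.
\end{equation}
For a fixed set $R$, let $\theta(R)=\Pr(I(S)\cap R\ne\emptyset)$. Call a vertex $t$ \emph{remote} if $\theta(R_t)\le1/2$. This random event implies $R_t\cap S=\emptyset$. If $I'$ is an independent copy of $I(S)$, then~\eqref{eq:marg} gives
\[
\sum_t\E\,\theta(R_t)=\E\,\sigma(I')\le\sigma(S)+a\,\E|I'\setminus S|=ka^2.
\]
So at most $2ka^2$ vertices are not remote, in expectation.

Let $Z$ count the ordered pairs $(t,t')$ of remote vertices with $R_t\cap R_{t'}\ne\emptyset$. We show that $\E Z\le2na^2$. Condition on $R_t=R$, where $\theta(R)\le1/2$. Resample the triggering sets of the vertices in $R$. The new realization has the original, unconditioned law; denote its reverse reachable sets by $R'_{t'}$.

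Let $W$ be the set of vertices with a live path to $t'$ that avoids $R$. It is the same in both realizations. Let $\mathcal A$ be the event that $W\cap S=\emptyset$ and that either $t'\in R$ or a live edge goes from $R$ to $W$. If $(t,t')$ is counted by $Z$, then $\mathcal A$ holds.

Condition further on $W$ and on the triggering sets of its vertices. This determines $\mathcal A$, and the other triggering sets of the new realization keep their original law. On $\mathcal A$, the set $R'_{t'}$ meets $R$. Live edges enter $W$ only from $R$, so $R'_{t'}$ can meet $S$ only if there is a live path from $S$ to $R$ outside $W$. This has conditional probability at most $\theta(R)\le1/2$. Therefore
\[
\sum_{t'}\Pr(\mathcal A\mid R_t=R)\le2\sum_{t'}\Pr(R'_{t'}\cap R\ne\emptyset,\ R'_{t'}\cap S=\emptyset)\le2a|R|
\]
by~\eqref{eq:marg}. Summing over $t$ and $R$ and using~\eqref{eq:marg} again,
\[
\E Z\le2a\sum_t\E\big[|R_t|\,\mathbf 1[R_t\cap S=\emptyset]\big]\le2na^2.
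\]

Given any $k$ seeds, assign each infected remote vertex to one seed that reaches it. The squares of the $k$ class sizes sum to at most $Z$, so at most $\sqrt{kZ}$ remote vertices are infected. Hence $\E\max_{|A|\le k}|I(A)|\le2ka^2+a\sqrt{2kn}$. Its ratio to $\sigma(S)=ka$ is at most $2a+\sqrt{2n/k}$, and trivially at most $n/(ka)$. Use the first bound if $a\le\frac12\sqrt{n/k}$, and the second otherwise.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:budget}}\label{sect:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The lower bounds are Propositions~\ref{prop:lowsmall}, \ref{prop:lowLT} and~\ref{prop:lowgreedy}. Both gaps of an instance are at most $\max_\pi\sigma^\f(\pi,k)/\sigma(S^g(k))$. By Proposition~\ref{prop:uplarge}, this is at most $3\sqrt{n/k}$ for every $k$. If $2\le k\le\ln n$, the terms $(28\ln n)^i/i!$ increase for $i<k$. Since $\sigma(S^g(k))\ge\max_v\sigma(v)$, Proposition~\ref{prop:upsmall} bounds the ratio by
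\[
7\cdot2^k\Big(\frac{28e\ln n}{k-1}\Big)^{k-1}\le\Big(\frac{C\ln n}k\Big)^{k-1}
\]
for a suitable $C\ge100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take $k=\lceil C\ln n\rceil$ in Theorem~\ref{thm:budget}(b). For the upper bound, choose $c_0\in(0,1)$ with $c_0\ln(C/c_0)\le1/4$. The gaps equal $1$ for $k=1$. The function $(C\ln n/k)^k$ increases for $k\le\ln n$, so for $2\le k\le c_0\ln n$ they are at most $n^{1/4}$. For $k>c_0\ln n$ they are at most $3\sqrt{n/(c_0\ln n)}$ by Proposition~\ref{prop:uplarge}.
\end{proof}

\section{Conclusion and Open Problems}
For triggering models with full-adoption feedback, the greedy adaptivity gap can be as small as $\rho_k$ in the limit and as large as $\Theta(\sqrt{n/\log n})$. The largest order is reached with $\Theta(\log n)$ seeds.

The two sides of Theorem~\ref{thm:budget}(a) differ by a factor $2^{O(k)}$. It would be interesting to find the exact exponent of $n$ when $k=\alpha\ln n$ for a small constant $\alpha$. For large budgets our example for the greedy policy uses both IC and LT vertices, and we do not know whether $\GAG_\LT(n,k)$ also has order $\sqrt{n/k}$. Finally, our examples are also general threshold models with submodular local functions, but our upper bounds rely on reverse reachable sets. Whether they extend to that larger class remains open.

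\end{document}
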